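# A short proof of the bias and corrected variance expansions for a skewed kernel distribution function estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim, Kim, Park and Lee (2006) estimated a distribution function $F$ by a convex combination of three kernel estimators and stated expansions for its bias and variance. We give a short proof under their assumptions: a bounded, symmetric, compactly supported kernel density, and four bounded continuous derivatives of $F$ near the point $x$ of estimation. Their bias formula, of fourth order in the bandwidth, is obtained exactly as stated. Their variance formula is false whenever $0<F(x)<1$, and we prove a corrected one with an explicit second term and the same remainder. The proof treats the three weights as the law of a random shift. It needs one Taylor expansion for the bias and no covariance expansions.

**Keywords** Bias reduction · Distribution function · Kernel · Random shift · Variance

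## 1 Introduction

Smoothing the empirical distribution function with a second order kernel and bandwidth $h$ introduces a bias of order $h^2$. The resulting estimator goes back to Nadaraya (1964), and its second order behaviour was studied by Azzalini (1981) and Jones (1990). One remedy for such a bias is skewing, in which a curve is fitted slightly away from the point of interest and evaluated at that point. Choi and Hall (1998) combined two skewed fits with a central one in local linear regression. Cheng et al. (2000) applied skewing to density estimation, and Kim et al. (2003) related it to fourth order kernels. Kim et al. (2006) carried the construction over to distribution functions, and their Theorem 1 gives the bias and variance of the estimator.

Their proof, the only one known to us, treats the three components separately. For the bias, it expands a shifted distribution estimator and a shifted density estimator, using shifted moment identities for the cumulative kernel. For the variance, it expands three variances and three covariances. Quoting the usual results for higher order kernels (see, e.g., Oryshchenko 2016) does not replace this work. Those results concern averages of an integrated kernel, whereas the summand here can have jumps, and the constants would still have to be found.

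In this paper we average first and expand afterwards. The weights define a random shift with the same variance as the kernel, and this equality removes the $h^2$ term of the bias. The variance follows from the bias and an elementary identity, and one further integral makes its second term explicit. The variance formula printed by Kim et al. (2006) cannot be proved as it stands, because its leading coefficient $(2\lambda^2+1)/(2\lambda+1)^2$ should be $1$ and its second term is also incorrect. What we prove is their theorem, under their hypotheses, with these two coefficients corrected.

The estimator and the choice of shift are due to the authors above. The general form of the variance expansion is classical (Azzalini 1981; Jones 1990). Working with a single summand and reusing its mean in the variance is also standard; see, for example, the proof of Theorem 1 in Tenreiro (2015). Our contribution is the random shift argument and the corrected formula. No result from these papers is used in the proof.

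Section 2 sets up notation, and Sect. 3 states the theorem. Section 4 checks the correction in an exactly solvable example, and Sect. 5 concludes. The proof is in the Appendix.

## 2 Kernel distribution function estimator

Let $X_1,\dots,X_n$ be independent with density $f$ and distribution function $F$. Throughout, $K$ is a bounded symmetric probability density vanishing outside $[-1,1]$. Write $W(t)=\int_{-\infty}^tK(u)\,du$ and $\mu_j=\int u^jK(u)\,du$, and put

$$
\hat F(y)=\frac1n\sum_{i=1}^nW\Big(\frac{y-X_i}{h}\Big),\qquad
\hat f(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big).
$$

Let $U$ and $U'$ have density $K$ and be independent of each other and of the sample. Then $E\hat F(y)=P(X_1+hU\le y)=EF(y-hU)$, and a change of variable gives $E\hat f(y)=Ef(y-hU)$. Since $U$ is symmetric,

$$
E\hat F(y)=EF(y+hU),\qquad E\hat f(y)=Ef(y+hU). \tag{1}
$$

The variance will involve the density of $U'-U$ and its partial first moment,

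$$
\kappa(z)=\int K(t)K(t+z)\,dt,\qquad M(z)=\int_z^\infty u\,\kappa(u)\,du .
$$

Both are even functions.

## 3 The bias reduced estimator

For a real number $s$, let

$$
T_s(x)=\hat F(x+sh)-sh\,\hat f(x+sh).
$$

This is the height at $x$ of the estimated tangent line at $x+sh$. For a fixed weight $\lambda>0$, the estimator of Kim et al. (2006) is

$$
\tilde F(x)=\frac{\lambda T_{-l}(x)+T_0(x)+\lambda T_l(x)}{2\lambda+1},\qquad
l=\Big\{\frac{(2\lambda+1)\mu_2}{2\lambda}\Big\}^{1/2}.
$$

Let $S$ be independent of all the variables above and take the values $-l,0,l$ with probabilities proportional to $\lambda,1,\lambda$. The definition of $l$ gives

$$
ES^2=\mu_2=EU^2,\qquad ES^4=l^2\mu_2 . \tag{2}
$$

The estimator is the average of $T_S(x)$ over $S$. Equivalently,

$$
\tilde F(x)=\frac1n\sum_{i=1}^nG\Big(\frac{x-X_i}{h}\Big),\qquad
G(t)=E\{W(t+S)-SK(t+S)\}. \tag{3}
$$

The function $G$ is bounded. It equals $0$ for $t<-1-l$ and $1$ for $t>1+l$.

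**Theorem 1** *Let $K$ be as in Sect. 2, and fix $\lambda>0$ and a point $x$ near which $F$ has four bounded continuous derivatives. Then, as $h\to0$,*

$$
E\tilde F(x)-F(x)=\frac{f'''(x)}{24}\Big\{\mu_4-\frac{3(1+6\lambda)}{2\lambda}\mu_2^2\Big\}h^4+o(h^4), \tag{4}
$$

$$
\operatorname{Var}\tilde F(x)=\frac1nF(x)\{1-F(x)\}+\frac hn f(x)V(\lambda)+O\Big(\frac{h^2}{n}\Big), \tag{5}
$$

*where $V(\lambda)=-\int G(t)\{1-G(t)\}\,dt$. Explicitly,*

$$
V(\lambda)=\frac{2\lambda^2l^2\{\kappa(0)-\kappa(2l)\}-(2\lambda^2+1)M(0)-4\lambda M(l)-2\lambda^2M(2l)}{(2\lambda+1)^2}. \tag{6}
$$

*Remark 1* Formula (4) is that of Kim et al. (2006). Their condition $nh\to\infty$ is not needed, since neither $E\tilde F(x)$ nor $n\operatorname{Var}\tilde F(x)$ depends on $n$ except through $h$.

*Remark 2* Kim et al. (2006) multiply the first term of (5) by $(2\lambda^2+1)/(2\lambda+1)^2$, which is less than $1$ for every $\lambda>0$. By (5), their formula fails whenever $0<F(x)<1$. Their factor is the sum of the squared weights, which would be appropriate for uncorrelated components. However, an observation to the left of $x-(1+l)h$ contributes $1/n$ to all three components. The resulting term $F(x)/n$ is missing from each of the three covariances in their Appendix.

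*Remark 3* The remainder in (5) is in fact $O(h^3/n)$. The symmetry of $K$ and $S$ gives $G(-t)=1-G(t)$, so $G(1-G)$ is even. The linear Taylor term of $f(x-ht)$ in (9) below therefore integrates to zero.

*Remark 4* Steps 1 and 2 of the proof apply to any bounded symmetric $S$ with $ES^2=\mu_2$, the braces in (4) becoming $\mu_4-6\mu_2^2-3ES^4$. In particular, $S=\pm\sqrt{\mu_2}$ gives the limiting estimator with $\lambda=\infty$. Its bias is thus $O(h^4)$, which sharpens the bound $O(h^3)$ in Remark 1 of Kim et al. (2006).

## 4 An exact example

The following computation checks the correction independently of Theorem 1. Take $K=1/2$ on $[-1,1]$ and $\lambda=1/4$, so that $\mu_2=1/3$ and $l=1$. From (3),

$$
1-G(t)=\begin{cases}5(1-t)/12,&0<t<1,\\ (1-t)/12,&1<t<2,\\ 0,&t>2.\end{cases}
$$

Since $G(-t)=1-G(t)$,

$$
\int G(1-G)=2\int_0^2\{(1-G)-(1-G)^2\}=2\Big(\frac16-\frac{13}{216}\Big)=\frac{23}{108}.
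$$

Let $F$ be uniform on $[0,1]$, and let $x=1/2$ and $h\le1/4$. The summand $Y=G((x-X_1)/h)$ has mean $1/2$ by symmetry. Hence, exactly,

$$
n\operatorname{Var}\tilde F(1/2)=E\big(Y-\tfrac12\big)^2=\frac14-E\{Y(1-Y)\}=\frac14-\frac{23}{108}h .
$$

For this kernel $\kappa(z)=(2-|z|)_+/4$, so $M(0)=1/3$, $M(1)=1/6$ and $M(2)=0$. Formula (6) gives

$$
V(1/4)=\frac49\Big(\frac1{16}-\frac38-\frac16\Big)=-\frac{23}{108},
$$

in agreement with the exact value. The formula of Kim et al. (2006) gives $\frac18+\frac5{12}h+O(h^2)$ for the same quantity $n\operatorname{Var}\tilde F(1/2)$. Both of its coefficients therefore need correction.

## 5 Concluding remarks

The bias reduction comes from two properties of the shift: it is symmetric, and its variance equals that of the kernel. The variance expansion comes from the fact that the summand differs from an indicator only on an interval of length $O(h)$. Under the assumptions of Theorem 1, the qualitative conclusion of Kim et al. (2006) stands: the bias is $O(h^4)$ and the variance is $O(1/n)$. The leading term of the variance, however, is that of the empirical distribution function, and no fixed choice of $\lambda$ lowers it.

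## Appendix

### Proof of Theorem 1

Take $h$ so small that $x\pm(1+l)h$ lie in an interval around $x$ on which $F$ has four bounded continuous derivatives.

*Step 1: the bias.* Put $Z=U+S$, so that $|Z|\le1+l$. Applying (1) at $y=x+Sh$ and averaging over $S$ gives

$$
E\tilde F(x)=E\{F(x+hZ)-hSf(x+hZ)\}.
$$

Since $Z$ and $S$ are bounded, Taylor's theorem yields

$$
E\tilde F(x)=F(x)+\sum_{k=1}^4\frac{F^{(k)}(x)}{k!}\,m_kh^k+o(h^4),\qquad m_k=E(Z^k-kSZ^{k-1}). \tag{7}
$$

The law of $(U,S)$ is unchanged by a change of sign, so $m_1=m_3=0$. By (2) and independence,

$$
\begin{aligned}
m_2&=E\{(U+S)(U-S)\}=EU^2-ES^2=0,\\
m_4&=E\{(U+S)^3(U-3S)\}=E(U^4-6U^2S^2-8US^3-3S^4)=\mu_4-6\mu_2^2-3l^2\mu_2 .
\end{aligned}
$$

Substituting $l^2=(2\lambda+1)\mu_2/(2\lambda)$ gives (4).

*Step 2: the variance.* Let $Y=G((x-X_1)/h)$. By (3),

$$
n\operatorname{Var}\tilde F(x)=\operatorname{Var}Y=EY(1-EY)-E\{Y(1-Y)\}. \tag{8}
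$$

Step 1 gives $EY=F(x)+O(h^4)$. The function $G(1-G)$ is bounded and vanishes outside $[-1-l,1+l]$, and $f$ is Lipschitz near $x$. Therefore

$$
E\{Y(1-Y)\}=h\int G(t)\{1-G(t)\}f(x-ht)\,dt=hf(x)\int G(1-G)+O(h^2). \tag{9}
$$

Inserting these two expressions in (8) proves (5).

*Step 3: the explicit constant.* Fix $s$ and $r$, and put $d=r-s$ and $D=U'-U$. The independent variables $U-s$ and $U'-r$ have distribution functions $W(\cdot+s)$ and $W(\cdot+r)$, and densities $K(\cdot+s)$ and $K(\cdot+r)$. Hence

$$
\begin{aligned}
\int W(t+s)\{1-W(t+r)\}\,dt&=\int P(U-s\le t<U'-r)\,dt=E(D-d)_+,\\
\int W(t+s)K(t+r)\,dt&=\int K(t+s)\{1-W(t+r)\}\,dt=P(D>d).
\end{aligned}
$$

Multiplying out, we obtain

$$
\begin{aligned}
&\int\{W(t+s)-sK(t+s)\}\{1-W(t+r)+rK(t+r)\}\,dt\\
&\qquad=E(D-d)_++d\,P(D>d)-rs\,\kappa(d)=M(d)-rs\,\kappa(d).
\end{aligned}
$$

Now average over $s$ and $r$, drawn independently from the law of $S$. The left side becomes $\int G(1-G)=-V(\lambda)$. On the right, the cases $s=r=0$, $s=r\ne0$, exactly one of $s,r$ zero, and $s=-r\ne0$ give, in this order,

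$$
-(2\lambda+1)^2V(\lambda)=M(0)+2\lambda^2\{M(0)-l^2\kappa(0)\}+4\lambda M(l)+2\lambda^2\{M(2l)+l^2\kappa(2l)\}.
$$

This is (6). ∎
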